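\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\ham}{ham}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newenvironment{stmt}[1]{\par\medskip\noindent{\bf #1.}\ \itshape}{\par\medskip}
\newenvironment{pf}[1]{\par\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Mean field theory of the Euclidean traveling salesman problem:\\
range of validity and first correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the partition function $Z_N$ of closed tours through $N$ independent
random points of the $d$-dimensional unit cube, for a density bounded below and
a symmetric Lipschitz link cost. We prove that the saddle point equation of
Dean, Lancaster and Majumdar, written with the empirical density, gives the free
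energy per site at all inverse temperatures $1\le\beta=o(N^{1/d})$. If the
Boltzmann factor of a link is a positive semidefinite kernel, or if $\beta$ is
bounded, we determine $\ln Z_N$ in this range up to a mean error $o(\beta^d)$.
For the Euclidean distance and a density also bounded above, the correction to
the mean field value of $\E\ln Z_N$ is $-(c_d+o(1))\beta^d$ for
$1\ll\beta\ll N^{1/d}$, with an explicit $c_d>0$, and the mean field free energy
is incorrect at $\beta=bN^{1/d}$ for every sufficiently small $b>0$. The main
tool is a determinant formula for the Hamiltonian cycles of slowly varying
doubly stochastic matrices which needs no uniform spectral gap.
\end{abstract}

\maketitle

Consider $N$ cities $x_1,\dots,x_N$, drawn independently from a density $p$ on
${\cal D}=[0,1]^d$ and then frozen. A closed tour visits them in an order
$\sigma\in\Sigma_N$ and has energy
\begin{equation}
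H(\sigma)=\sum_{i=1}^N V(x_{\sigma(i-1)},x_{\sigma(i)}),\qquad \sigma(0)=\sigma(N).
\end{equation}
We assume throughout that $p\ge p_0>0$, that $V$ is symmetric with
$|V(x,y)-V(x',y)|\le|x-x'|$, and that the inverse temperature satisfies
$\beta\ge1$. Higher or negative temperatures can be absorbed into $V$. The
average over the cities is denoted by $\E$.

The choice $V=|x-y|$ is the Euclidean traveling salesman problem (TSP), and
$V=-|x-y|$ is the maximal TSP. Other choices describe a ring polymer pinned to
impurities. In the Euclidean TSP the thermal length $1/\beta$ competes with the
spacing $N^{-1/d}$ of the cities, which is the scale of the links of the optimal
tour \cite{bhh}. The temperature must therefore decrease with $N$ if the optimum
is to be approached \cite{vm}, and the natural parameter is $\beta^d/N$.

Dean, Lancaster and Majumdar \cite{dlm,dlm2} found the free energy at fixed
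$\beta$ by a formal saddle point calculation. Gaussian fluctuations about the
saddle point were examined, also formally, in \cite{dl}, and earlier for
Hamiltonian cycles of regular graphs in \cite{oid,hig}. Rigorous leading order
formulas of the same kind are known for Hamiltonian cycles of dense graphs
\cite{ck} and for Gibbs permutations \cite{muk}. For permanents the next order
is a determinant, proposed by McCullagh \cite{mcc} and Pal \cite{pal} and
established in \cite{tri,os,dlp,dw}; random points are treated in \cite{hpl}.
The closest result to ours is that of Divoux and Wang \cite{dw}, who pass from
permanents to Hamiltonian cycles in their work on tournaments. These determinant
theorems concern matrices with entries of order $1/N$ and a spectral gap bounded
below. For the TSP this confines them to bounded $\beta$: as $\beta$ grows, the
entries reach the order $\beta^d/N$ and the gap closes.

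Here we obtain estimates that are uniform from $\beta=1$ up to a small multiple
of $N^{1/d}$. They (i) justify the saddle point equation, with the empirical
density, for $\beta=o(N^{1/d})$, (ii) give the first correction, including the
effect of the disorder, when $e^{-\beta V}$ is positive semidefinite or $\beta$
is bounded, and (iii) show that for the Euclidean TSP with bounded density the
range $\beta=o(N^{1/d})$ of the mean field formula cannot be enlarged to a
constant multiple of $N^{1/d}$.

As in \cite{dlm}, the partition function and the saddle point equation are
\begin{equation}
Z_N=\frac1{N!}\sum_{\sigma\in\Sigma_N}e^{-\beta H(\sigma)},\qquad
s(x)=\int\frac{e^{-\beta V(x,y)}}{s(y)}\,p(y)\,dy. \label{sad}
\end{equation}
The equation for $s$ is a symmetric Schr\"odinger system with bounded continuous
cost, and has a unique positive continuous solution \cite{nutz}. Let $s_N$ be
the solution when $p(y)dy$ is replaced by the empirical measure of the cities.
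The prediction of \cite{dlm} is that, at fixed $\beta$,
\begin{equation}
N^{-1}\ln Z_N\to\phi(\beta)=2\int p\ln s .
\end{equation}
To go further, put $K(x,y)=e^{-\beta V(x,y)}/[s(x)s(y)]$. This is the kernel of
a self-adjoint Markov operator on $L^2(p)$. Let $\lambda_1,\lambda_2,\dots$ be
its eigenvalues on the functions of mean zero. Let $K_\circ(x,y)=K(x,y)-1$, and
let $G(x,y)$ be the continuous kernel of $K_\circ(I+K)^{-1}$. Finally set
\begin{equation}
\Omega(\beta)=\sum_r\Big(\artanh\lambda_r-\frac{\lambda_r}{1+\lambda_r}\Big)\ge0 .
\end{equation}

\begin{stmt}{Theorem 1}
Under the standing assumptions there are $C,\delta_1>0$, depending only on $d$
and $p_0$, such that the following hold whenever $\beta^d/N\le\delta_1$.

(a) $\E\,\big|\ln Z_N-2\sum_i\ln s_N(x_i)\big|\le C\beta^d\ln(N/\beta^d)$.

(b) Suppose that $e^{-\beta V}$ is a positive semidefinite kernel, or that
$\beta\le\beta_0$; in the second case the constants also depend on $\beta_0$.
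Then, with $\kappa=1/(300d^2)$,
\begin{equation}
\ln Z_N=2\sum_i\ln s(x_i)+\frac1N\sum_{i\ne j}G(x_i,x_j)-\Omega(\beta)+{\cal R},
\qquad \E|{\cal R}|\le C\beta^d\Big(\frac{\beta^d}N\Big)^{\kappa}. \label{main}
\end{equation}
In particular
$\E\ln Z_N=N\phi(\beta)-\Omega(\beta)+O\big(\beta^d(\beta^d/N)^\kappa\big)$.
\end{stmt}

We derive this from a statement about matrices, in which there is no disorder
and no symmetry is assumed. For an $n\times n$ matrix $A$ and a permutation
$\pi$ with $\nu(\pi)$ cycles, write
\[
A(\pi)=\prod_iA_{i\pi(i)},\qquad
\per_\theta A=\sum_\pi\theta^{\nu(\pi)}A(\pi),\qquad
\ham A=\sum_{\nu(\pi)=1}A(\pi),
\]
so that $\per=\per_1$ is the permanent. Let $J$ have all entries $1/n$, and put
$T(Q)=-\ln\det(I-Q+J)$. We call a positive doubly stochastic matrix
$(\delta,\alpha)$-regular if, for all $i,i',j$,
\begin{equation}
|\ln A_{ij}-\ln A_{i'j}|\le(\delta|i-i'|)^\alpha,\qquad
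|\ln A_{ji}-\ln A_{ji'}|\le(\delta|i-i'|)^\alpha. \label{reg}
\end{equation}

\begin{stmt}{Theorem 2}
For $0<\alpha\le1$ there are $C,\delta_0>0$ such that, if
$1/n\le\delta\le\delta_0$ and $A$ is $(\delta,\alpha)$-regular, then
\begin{equation}
\Big|\ln\frac{\ham A}{\ham J}+T(A)-\frac12T(AA^T)\Big|
\le Cn\delta^{1+\alpha^2/200}.
\end{equation}
\end{stmt}

Both determinants will come from the mean number of cycles of a random
permutation with weight $\theta$ per cycle. Lowering $\theta$ from $1$ towards
$0$ leads from the permanent to Hamiltonian cycles. Lowering it from $1$ to
$1/2$ for a pair of permutations evaluates the permanent itself.

Until Theorem 2 is proved, $C$ and $c$ denote positive constants depending only
on $\alpha$, and
\[
M=n\delta\ge1,\qquad L=\ln(1/\delta).
\]
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the
Hilbert--Schmidt norm, and $e^{\pm a}$ for a factor between $e^{-a}$ and $e^a$.
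Cells of scale $h$ are intervals of between $h/2$ and $2h$ indices which
partition $\{1,\dots,n\}$; they exist for $1\le h\le n$. The matrix that
averages over them is an orthogonal projection, with entries at most $2/h$ and
rank at most $2n/h$. The following estimate takes the place of a spectral gap.

\begin{stmt}{Lemma 1}
We have $A_{ij}\le e\delta$, and the singular values
$\varsigma_1\ge\varsigma_2\ge\cdots$ of $A-J$ satisfy
$\sum_r\varsigma_r^k\le CMk^{-1/2}$ for $k\ge2$.
\end{stmt}

\begin{pf}{Proof}
At least $1/\delta$ indices lie within distance $1/\delta$ of $i$, and column
$j$ sums to one. Hence $A_{ij}\le e\delta$ and $\sum\varsigma_r^2\le eM$. Take
cells $I_1,\dots,I_m$ of scale $1/\delta$, so that $M/2\le m\le2M$, and let
$\bar f_a$ be the mean of a vector $f$ on $I_a$. Rows in the same or adjacent
cells agree within a factor $e^4$, and each row sums to one. Therefore
\[
|f|^2-|A^Tf|^2=\sum_j\sum_iA_{ij}\big(f_i-(A^Tf)_j\big)^2
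\ge c\sum_a\sum_{i\in I_a}(f_i-\bar f_a)^2
+\frac c\delta\sum_{a<m}(\bar f_a-\bar f_{a+1})^2 .
\]
For $r\le m$, group the cells into at most $r$ runs of at most $4M/r$
consecutive cells. If $f$ sums to zero on each run, the Cauchy--Schwarz
inequality along the runs bounds the right side below by $c(r/M)^2|f|^2$. The
singular values of $A$ are $1,\varsigma_1,\varsigma_2,\dots$, so the min-max
principle gives $\varsigma_r^2\le1-c(r/M)^2$ for $r\le m$. In particular
$\varsigma_r^2\le1-c$ for $r\ge m$. Thus
$\sum\varsigma_r^k\le\sum_{r\ge1}e^{-ckr^2/M^2}+eMe^{-c(k-2)}\le CMk^{-1/2}$.
\end{pf}

Let $Q$ be $A$ or $AA^T$, and let $R$ be the identity or an averaging matrix.
Lemma 1 and H\"older's inequality for Schatten norms give
\begin{equation}
|\tr(Q^kR)-1|=|\tr((Q-J)^kR)|\le CMk^{-1/2},\qquad
T(Q)=\sum_{k\ge1}\frac{\tr Q^k-1}{k}=O(M). \label{tr}
\end{equation}
For $k=1$ we have used the bound on the entries.

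We now introduce two ensembles of permutations. In both, $\pi$ has probability
proportional to $\theta^{\nu(\pi)}w(\pi)$, where $\delta^2\le\theta\le1$:
\[
{\rm(I)}\quad w(\pi)=A(\pi),\ \ Q=A;\qquad\qquad
{\rm(II)}\quad w(\pi)=\sum_{\tau\in\Sigma_n} A(\tau\pi)A(\tau),\ \ Q=AA^T.
\]
Averages are written $\langle\cdot\rangle$. Let $\cC(i)$ be the cycle of $i$ and
$\ell(i)$ its length. Let $e_\cC$ be the indicator of a cycle $\cC$, normalized
to unit length, and let $\Pi_{ij}={\bf1}[\pi(i)=j]$. The diagonal projection
$E_k$ onto $\{j:\ell(j)>k\}$ commutes with $\Pi$.

Composing $\pi$ with a transposition either joins two cycles or splits one. The
balance between these moves is a familiar way to understand spatial
permutations \cite{glu}, and we use it quantitatively. The map
$\pi\mapsto\pi\circ(i\,j)$ is a bijection from
$\{\ell(i)=k,\ j\notin\cC(i)\}$ onto $\{\pi^kj=i,\ \ell(j)>k\}$. It lowers $\nu$
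by one and, by (\ref{reg}), multiplies $w$ by $e^{\pm2(\delta|i-j|)^\alpha}$.
Take weights $0\le u_k\le1/k$ and an averaging matrix $R$ of scale $h$. Multiply
the probabilities of the two events by $u_kR_{ij}$ and sum over $i,j,k$. The
result is
\begin{gather}
\langle X_R\rangle=e^{\pm2(2\delta h)^\alpha}\langle Y_R\rangle, \label{sw}\\
X_R=\sum_\cC|\cC|u_{|\cC|}(1-e_\cC\cdot Re_\cC),\qquad
Y_R=\theta\sum_{k\ge1}u_k\tr(E_k\Pi^kR).\nonumber
\end{gather}
Note that $0\le X_R\le\nu$. As a first application, take $h=1/\delta$ and
$u_k=k^{-1}{\bf1}[k\le\delta^{-2}]$. Then $X_R\ge\nu-n\delta^2-\tr R$ and
$Y_R\le CML$, so
\begin{equation}
\langle\nu\rangle\le CML. \label{apr}
\end{equation}

To sharpen this we must show that short pieces of an orbit resemble the Markov
chain $Q$. Fix
\[
\eta=\delta^{\alpha/3},\qquad\varepsilon=\eta^{1/50},\qquad
k_0=\lceil\varepsilon^{-10}\rceil,
\]
and let $R$ average over cells of scale $\varepsilon/\delta$. Its entries are at
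most $2\delta/\varepsilon$ and its rank is at most $2M/\varepsilon$.

\begin{stmt}{Lemma 2}
In both ensembles,
$\langle\tr(\Pi^kR)\rangle=\tr(Q^kR)+O(M\varepsilon^4)$ for $1\le k\le k_0$.
\end{stmt}

\begin{pf}{Proof}
In ensemble I put $B=A$. In ensemble II put
$B=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ and extend $R$
by zero to the second copy of the indices. Let $\rho$ have law
$\theta^{\nu(\rho)}B(\rho)/\per_\theta B$, and let $P$ be its permutation
matrix. Then $\pi$ is distributed as $\rho$ in the first case, and as $\rho^2$
on the first copy in the second. Since $\sqrt\eta=\varepsilon^{25}$, it suffices
to prove
\begin{equation}
|\langle\tr(P^kR)\rangle-\tr(B^kR)|\le CMk^2\sqrt\eta/\varepsilon,
\qquad k\le2k_0. \label{le}
\end{equation}

Subdivide the cells of $R$, in each copy, into small cells $a$ of scale
$\delta^{-1/2}$, with sizes $n_a$ and averaging matrix $F$. Put $\bar B=FBF$ and
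$\bar P=FPF$. Entrywise $\bar B=e^{\pm C\eta}B$, so
$\tr(\bar B^kR)=\tr(B^kR)+O(Mk\eta/\varepsilon)$.

The table of $\rho$ is $m_{ab}=\#\{i\in a:\rho(i)\in b\}$. Each possible table
arises from $\prod_an_a!^2/\prod_{ab}m_{ab}!$ permutations, whose total
$\bar B$-weight is
\begin{equation}
\prod_a\frac{n_a!}{n_a^{n_a}}\ \times\
\prod_a\Big(n_a!\prod_b\frac{(n_b\bar B_{ab})^{m_{ab}}}{m_{ab}!}\Big). \label{tab}
\end{equation}
This count is standard \cite{bar,dlp}. The second factor is the probability of
$m$ when its rows are independent multinomials. Hence
$\mathbb Q(\rho)=\bar B(\rho)\prod_an_a^{n_a}/n_a!$ has total mass at most one.

A doubly stochastic matrix of order $n'$ has permanent at least $e^{-n'}$
\cite{fri}. Jensen's inequality and (\ref{apr}) at $\theta=1$ therefore give
$\per_\theta B\ge e^{-n'-CML^2}$, where $n'$ is the order of $B$. Also
$n_a!/n_a^{n_a}\le e\sqrt{n_a}\,e^{-n_a}$, and there are $O(n\delta^{1/2})$
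small cells. It follows that the law of $\rho$ is at most $e^{Cn\eta}\mathbb Q$.
By Jensen's inequality, every function $f$ of $\rho$ satisfies
\begin{equation}
\langle f\rangle\le Cn\eta+\ln\sum_\rho\mathbb Q(\rho)e^{f(\rho)}. \label{ent}
\end{equation}

We first replace $P$ by $\bar P$. Let $g$ permute each small cell uniformly and
independently. Both $\mathbb Q$ and $\bar P$ are invariant under
$\rho\mapsto\rho g$. Fix $\rho$ and consider $f(g)=\sum_iR_{(\rho g)^ki,\,i}$.
The orbit of $i$ under $\rho g$ can be coupled with the Markov chain $FP$ until
that chain revisits a state. This happens within $k$ steps with probability at
most $2k^2\delta^{1/2}$. As $(FP)^kR=\bar P^kR$, the mean of $f$ is
$\tr(\bar P^kR)+O(Mk^2\delta^{1/2}/\varepsilon)$.

Exchanging two values of $g$ alters at most $2k$ terms of $f$, and so changes
$f$ by at most $4k\delta/\varepsilon$. Reveal $g$ one value at a time. The
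Azuma--Hoeffding inequality \cite{mcd} bounds the logarithmic moment generating
function of the centered $f$ by $Ct^2n(k\delta/\varepsilon)^2$. Now apply
(\ref{ent}) to $\pm t\tr((P^k-\bar P^k)R)$ with
$t=\varepsilon\sqrt\eta/(k\delta)$. This gives
$|\langle\tr((P^k-\bar P^k)R)\rangle|\le CMk^2\sqrt\eta/\varepsilon$.

We next replace $\bar P$ by $\bar B$. Let $\Xi=\bar B^jR$ with $j\ge0$. Its rows
depend only on the small cell and have squared norm at most
$2\delta/\varepsilon$. Under the multinomial law, a row of $\bar P\Xi$ in cell
$a$ is an average of $n_a$ independently chosen rows of $\Xi$, and its mean is
the corresponding row of $\bar B\Xi$. Let $\Delta_a$ be the distance between the
two. Its mean is at most $(2\delta/(\varepsilon n_a))^{1/2}$, so by the bounded
differences inequality \cite{mcd} the mean of
$\exp(c\varepsilon n_a\Delta_a^2/\delta)$ is at most $2$. The $\Delta_a$ are
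independent under this law, and (\ref{ent}) gives
\[
\langle\|(\bar P-\bar B)\Xi\|_2^2\rangle
=\Big\langle\sum_an_a\Delta_a^2\Big\rangle\le CM\eta/\varepsilon .
\]
Finally,
$\tr((\bar P^k-\bar B^k)R)=\sum_{j<k}\tr(R\bar P^{k-1-j}(\bar P-\bar B)\bar B^jR)$.
Since $\|\bar P\|\le1$ and $\|R\|_2^2\le2M/\varepsilon$, its average is
$O(Mk\sqrt\eta/\varepsilon)$. This proves (\ref{le}).
\end{pf}

We can now count cycles of all lengths. Let $\gamma_\theta$ be the value of
$\langle\nu\rangle$ for $A=J$, which is the same in the two ensembles.

\begin{stmt}{Lemma 3}
In both ensembles, uniformly for $\delta^2\le\theta\le1$,
$\langle\nu\rangle=\gamma_\theta+\theta T(Q)+O(ML\varepsilon^\alpha)$.
\end{stmt}

\begin{pf}{Proof}
In the manner of Stein's method, we choose the weights so that $X_J-Y_J$ is the
centered cycle count. Put $u_k=0$ for $k\ge n$, and for $k<n$ let
\[
(n-k+\theta)u_k=(n-k-1)u_{k+1}+\frac n{k(k+1)} .
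\]
Then $u_k$ is a convex combination of $u_{k+1}$ and $n/[(1+\theta)k(k+1)]$. By
downward induction $u$ is nonnegative and nonincreasing. The differences
$v_k=1/k-u_k$ obey $(n-k+\theta)v_k=(n-k-1)v_{k+1}+\theta/k$. Hence, for $k<n$,
\begin{equation}
0\le\frac1k-u_k\le\frac1{n-k}\sum_{j=k}^{n-1}\frac1j
\le\frac{C\ln n}{n}\le C\delta L. \label{u}
\end{equation}
The recursion says that $n/k-(n-k)u_k+\theta\sum_{j<k}u_j$ has the same value
$\gamma$ for all $1\le k\le n$. Take $k=|\cC|$, multiply by $|\cC|/n$ and sum
over the cycles. This gives $X_J-Y_J=\nu-\gamma$. When $A=J$ the transpositions
do not change $w$, so $\langle X_J\rangle=\langle Y_J\rangle$. Thus
$\gamma=\gamma_\theta$.

Now set $u_k$ to zero for $k>\delta^{-2}$. This changes $X_J-Y_J$ by at most
$2n\delta^2$. By (\ref{sw}) and (\ref{apr}),
$\langle X_R-Y_R\rangle=O(ML\varepsilon^\alpha)$. Subtracting, and writing $D$
for the projection $R-J$, we get
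\begin{equation}
\langle\nu\rangle-\gamma_\theta
=\Big\langle\sum_\cC|\cC|u_{|\cC|}|De_\cC|^2\Big\rangle
+\theta\sum_ku_k\langle\tr(E_k\Pi^kD)\rangle+O(ML\varepsilon^\alpha). \label{dec}
\end{equation}

Let $q=\lceil\varepsilon^{-8}\rceil$ and $S=q^{-1}\sum_{j=0}^{q-1}\Pi^j$. By
Lemma 2 and (\ref{tr}),
\[
\langle\|SD\|_2^2\rangle
=\frac1{q^2}\sum_{j,j'=0}^{q-1}\langle\tr(\Pi^{|j-j'|}D)\rangle
\le\frac{2M}{\varepsilon q}+\frac{CM}{\sqrt q}+CM\varepsilon^4\le CM\varepsilon^4 .
\]
The vectors $e_\cC$ are orthonormal and fixed by $S^T$. The first term in
(\ref{dec}) is therefore at most $\langle\|SD\|_2^2\rangle$.

For large $k$, put $U=\sum_{k>k_0}u_kE_k\Pi^k$, so that $\|U\|\le CL$. On each
cycle the coefficients $u_k{\bf1}[k<|\cC|]$ are nonincreasing. Summation by
parts gives $\|U(I-\Pi)\|\le2/k_0$, and hence $\|U(I-S)\|\le q/k_0$. Writing
$U=U(I-S)+US$, we find
\[
\langle|\tr(UD)|\rangle\le\frac q{k_0}\,\frac{2M}\varepsilon
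+CL\Big(\frac{2M}\varepsilon\Big)^{1/2}\langle\|SD\|_2\rangle\le CML\varepsilon .
\]

For $k\le k_0$, at most $k\nu$ indices have $\ell(j)\le k$. Dropping $E_k$ from
these terms costs at most
$2k_0\langle\nu\rangle\delta/\varepsilon\le CM\varepsilon$ in total. By
(\ref{reg}), $\tr(Q^kR)=e^{\pm(2\varepsilon)^\alpha}\tr Q^k$, so Lemma 2 gives
$\langle\tr(\Pi^kD)\rangle=\tr Q^k-1+O(M\varepsilon^\alpha)$. By (\ref{u}) and
(\ref{tr}), the terms $k\le k_0$ of (\ref{dec}) sum to
$\theta T(Q)+O(ML\varepsilon^\alpha)$.
\end{pf}

\begin{pf}{Proof of Theorem 2}
We patch cycles by adjacent transpositions, following Gilmore and Gomory
\cite{gg}. Let $1=i_1<\dots<i_\nu$ be the least elements of the cycles of $\pi$.
Compose $\pi$ on the right with $(i_r-1\ \ i_r)$ for $r=2,\dots,\nu$ in turn.
Each step joins the $r$th cycle to the union of the earlier ones and multiplies
the weight by $e^{\pm2}$. The final cycle and the set $\{i_2,\dots,i_\nu\}$
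determine $\pi$. Thus
\[
\theta\ham A\le\per_\theta A\le\theta(1+e^2\theta)^n\ham A,
\]
and likewise for $J$. We use this at $\theta=\delta^2$. In ensemble I, the
derivative of $\ln(\per_\theta A/\per_\theta J)$ is
$(\langle\nu\rangle-\gamma_\theta)/\theta$. Put $\Phi(A)=\ln(\per A/\per J)$.
Integration of Lemma 3 from $\delta^2$ to $1$ gives
\begin{equation}
\ln\frac{\ham A}{\ham J}=\Phi(A)-T(A)+O(ML^2\varepsilon^\alpha). \label{hp}
\end{equation}

To evaluate $\Phi$, let $A_r$ be obtained by replacing each entry $A_{ij}$ by a
$2^r\times2^r$ block with entries $2^{-r}A_{ij}$. Such enlargements appear in
\cite{fri}, and the next identity is a relative of the double cover formula for
the Bethe permanent \cite{nv}. By (\ref{tab}),
$\per A_1=\sum_m\prod_{ij}A_{ij}^{m_{ij}}/m_{ij}!$, where all margins of $m$
equal $2$. View $m$ as a bipartite multigraph, with $\nu_1$ double edges and
$\nu_2$ longer cycles. Then $\prod m_{ij}!=2^{\nu_1}$, and $m$ splits into an
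ordered pair of permutations $(\sigma,\tau)$ in $2^{\nu_2}$ ways, each with
$\nu(\tau^{-1}\sigma)=\nu_1+\nu_2$. Therefore
\[
\per A_1=\sum_{\sigma,\tau}2^{-\nu(\tau^{-1}\sigma)}A(\sigma)A(\tau).
\]
This is the partition function of ensemble II at $\theta=1/2$. At $\theta=1$
that partition function is $(\per A)^2$.

Each $A_r$ is $(\delta,\alpha)$-regular of order $2^rn$, and has the same
nonzero singular values as $A$. Integration of Lemma 3 for $A_r$ from $1/2$ to
$1$ therefore gives
$\Phi(A_{r+1})=2\Phi(A_r)-\frac12T(AA^T)+O(2^rML\varepsilon^\alpha)$. On
iterating,
\[
\Phi(A)=2^{-r}\Phi(A_r)+\tfrac12(1-2^{-r})T(AA^T)+O(rML\varepsilon^\alpha).
\]
By (\ref{tab}) and the lower bound \cite{fri}, the permanents of $A_r$ and of
the corresponding $J$ both lie between $e^{-2^rn}$ and $(e2^{r/2})^ne^{-2^rn}$.
Hence $|\Phi(A_r)|\le n(1+r)$. Choosing $r=\lceil2\log_2(1/\delta)\rceil$, we
obtain $\Phi(A)=\frac12T(AA^T)+O(ML^2\varepsilon^\alpha)$. Insert this in
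(\ref{hp}) and recall that $\varepsilon^\alpha=\delta^{\alpha^2/150}$.
\end{pf}

We return to the random cities and prove Theorem 1. From here on
\[
M=\beta^d,\qquad\delta=M/N,\qquad L=\ln(1/\delta),
\]
and constants depend on the parameters named in that theorem. The symbol $O_1(a)$
stands for a random variable whose absolute value has mean at most $Ca$.

By (\ref{sad}), $\ln s$ is $\beta$-Lipschitz, so $\ln K$ is $2\beta$-Lipschitz
in each variable. Restricting the integral $\int K(x,y)p(y)dy=1$ to a ball of
radius $1/\beta$ gives $K\le CM$. With $W_{ij}=K(x_i,x_j)/N$ we have
\begin{equation}
Z_N=\frac{\ham W}{\ham J}\prod_is(x_i)^2 . \label{ZW}
\end{equation}

For any symmetric matrix $W$ with positive entries, define
\[
\Psi_W(z)=z\cdot Wz-2\sum_i\ln z_i-N,\qquad\Lambda(W)=\min_{z>0}\Psi_W(z).
\]
The function $\Psi_W$ is strictly convex and coercive in $\ln z$. At its
minimizer $z^*$ the matrix $W^*_{ij}=z_i^*W_{ij}z_j^*$ is doubly stochastic,
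$\Lambda(W)=-2\sum\ln z_i^*$, and $\ham W=e^{\Lambda(W)}\ham W^*$. For our
matrix, $z_i^*=s(x_i)/s_N(x_i)$.

We need two elementary facts. First, multiplying each $W_{ij}$ symmetrically by a
factor $e^{\pm(b_i+b_j)}$ changes $\ln\ham W$ and $\Lambda(W)$ by at most
$2\sum b_i$; for $\Lambda$, use the trial vector $z_i^*e^{-b_i}$. Second,
$\Psi_W({\bf1})-\Lambda(W)=\sum_{ij}[W^*\ln(W^*/W)-W^*+W]_{ij}$, so Taylor's
formula gives
\begin{equation}
\|W^*-W\|_2^2\le2\max_{ij}\{W_{ij},W^*_{ij}\}\,
\big(\Psi_W({\bf1})-\Lambda(W)\big). \label{kl}
\end{equation}

To apply Theorem 2 we order the cities along a space filling curve, a device
known from TSP heuristics \cite{pb}. Hilbert's curve maps $[0,1]$ onto $\cal D$,
preserves Lebesgue measure and is H\"older of exponent $1/d$. The pullback of $p$
under it has a $(1/p_0)$-Lipschitz quantile function. Composing the two, we
obtain a map $\Gamma$ which carries the uniform law to $p$ and satisfies
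$|\Gamma(t)-\Gamma(t')|\le C|t-t'|^{1/d}$. After relabeling we may take
$x_i=\Gamma(t_i)$, where $t_1\le\dots\le t_N$ are uniform order statistics.

The rare large gaps are closed by setting
\[
t_i'=\min_{j\le i}\Big(t_j+\frac{4L(i-j)}N\Big),\qquad
x_i'=\Gamma(t_i'),\qquad b_i=2\beta|x_i-x_i'|.
\]
Then $0\le t'_{i+1}-t_i'\le4L/N$. Chernoff's bound for the binomial law gives
$\Pr[N(t_i-t_{i-m})>y]\le e^{m-y/2}$. Summing over $m\ge1$ yields
$\Pr[N(t_i-t_i')>y]\le C\delta^2e^{-y/2}$ for $y\ge0$. Hence
\begin{equation}
\E\sum_ib_i+\E\,\#\{i:b_i>0\}\le CM\delta. \label{b}
\end{equation}

Put $W'_{ij}=K(x_i',x_j')/N=e^{\pm(b_i+b_j)}W_{ij}$ and $A=(W')^*$. The matrix
$W'$ satisfies (\ref{reg}) with parameters $(CL\delta,1/d)$. Its scaling factors
obey $1/z_i^*=(W'z^*)_i$, so their logarithms have the same modulus of
continuity. Thus $A$ is $(CL\delta,1/d)$-regular, with a larger $C$. Theorem 2,
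(\ref{ZW}) and (\ref{b}) now give, since $A$ is symmetric,
\begin{equation}
\ln Z_N=2\sum_i\ln s(x_i)+\Lambda(W)-\sum_{k\ {\rm odd}}\frac{\tr A^k-1}k
+O_1(M\delta^\kappa). \label{mid}
\end{equation}
The first two terms add up to $2\sum\ln s_N(x_i)$, and the series is $O(ML)$ by
(\ref{tr}). This proves part (a).

For part (b) we begin with $\Lambda(W)$. It does not depend on the labeling, so
in this calculation the $x_i$ are again independent. Under either hypothesis
$\|(I+K)^{-1}\|\le C$; for bounded $\beta$ this follows from
$1/C\le K(x,y)\le C$ and $\|K_\circ\|\le1-\inf K$. The kernels $K_\circ$ and $G$
have mean zero in each variable and satisfy $G+K_\circ G=K_\circ$. Their rows
have squared $L^2(p)$ norm at most $CM$. Consequently $K_\circ$, $K_\circ G$ and
$G$ are all bounded by $CM$. Define
\[
w=W{\bf1},\qquad r_i=w_i-1,\qquad g_i=\frac1N\sum_jG(x_i,x_j).
\]
Conditioning on $x_i$ and using Rosenthal's inequality, we have
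$\E|r_i|^k+\E|g_i|^k\le C_k\delta^{k/2}$.

The vector $g$ nearly solves $(I+W)g=r$. Indeed,
\[
(g+Wg-r)_i=\frac1{N^2}\sum_{j,l}
\big[K(x_i,x_j)G(x_j,x_l)-(K_\circ G)(x_i,x_l)\big].
\]
For distinct $i,j,l$ the bracket is centered in $x_j$ and in $x_l$, and has
second moment at most $CM^2$. These terms contribute $O(\delta^2)$ in mean
square. The terms with $l\in\{i,j\}$ contribute at most $C\delta(1+w_i)$ in
absolute value, and those with $j=i\ne l$ at most $C\delta(1+|g_i|)$. Thus
$\E|g+Wg-r|^2\le CN\delta^2$.

Let $\tilde g_i=g_i{\bf1}[|g_i|\le1/2]$ and $f=r-\tilde g-W\tilde g$. We have
$|g_i-\tilde g_i|\le2g_i^2$, and two applications of Cauchy--Schwarz give
$|Wv|^2\le(\sum w_i^3)^{1/2}(\sum w_iv_i^4)^{1/2}$ for any $v$. Taking
$v=g-\tilde g$ shows that $\E|f|^2\le CN\delta^2$. For the trial vector
$z={\bf1}-\tilde g$, Taylor expansion gives
\[
\Psi_W(z)=\sum_ir_i-\tilde g\cdot r-\tilde g\cdot f+O\Big(\sum_i|g_i|^3\Big)
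=\sum_ir_i-g\cdot r+O_1(M\delta^{1/2}).
\]
Its residuals $\varrho_i=z_i(Wz)_i-1=z_if_i-\tilde g_i^2$ satisfy
$\E|\varrho|^2\le CM\delta$.

We claim that $\Psi_W(z)-\Lambda(W)=O_1(M\delta)$. Suppose first that $\beta$ is
bounded. Then $NW_{ij}$, $z_i$ and $z_i^*$ lie between positive constants. In
the variables $\ln z$, the Hessian of $\Psi_W$ is at least $cI$ on the segment
joining the two points, and the gradient at $z$ is $2\varrho$. The difference is
therefore at most $C|\varrho|^2$.

Suppose instead that the kernel is positive semidefinite. Insert
$y\cdot Wy\ge2y\cdot Wz-z\cdot Wz$ into $\Psi_W(y)$ and minimize over $y$. This
gives
\begin{equation}
\Psi_W(z)-\Lambda(W)\le2\sum_i[\varrho_i-\ln(1+\varrho_i)]. \label{dual}
\end{equation}
Now $1+\varrho_i\ge w_i/4\ge W_{ii}/4$. Each summand is thus at most
$C\varrho_i^2+{\bf1}[w_i<1/2]\ln(4/W_{ii})$. The operator $K-K^2$ is positive
semidefinite with a continuous kernel, so $\int K(x,y)^2p(y)dy\le K(x,x)$. Given
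$x_i$, the $W_{ij}$ with $j\ne i$ are therefore independent nonnegative
variables, with total mean $1-1/N$ and total second moment at most $W_{ii}$.
Chernoff's bound, with $e^{-t}\le1-t+t^2/2$, gives
$\Pr[w_i<1/2\mid x_i]\le e^{-c/W_{ii}}$. Since
$e^{-c/W_{ii}}\ln(4/W_{ii})\le CW_{ii}^2\le C\delta^2$, the claim follows. In
either case we also obtain
\begin{equation}
\Psi_W({\bf1})-\Lambda(W)=g\cdot r+O_1(M\delta^{1/2})=O_1(M). \label{gap}
\end{equation}

To simplify $g\cdot r$, write
\[
g\cdot r-\frac1N\sum_{j,l}(K_\circ G)(x_j,x_l)
=\frac1{N^2}\sum_{i,j,l}
\big[K_\circ(x_i,x_j)G(x_i,x_l)-(K_\circ G)(x_j,x_l)\big].
\]
The bracket is centered in each of its three arguments. Distinct indices
contribute $O_1(MN^{-1/2})$. When exactly two indices coincide, the sum over the
third has conditionally independent centered terms of second moment at most
$CM^3$, and the contribution is $O_1(M^{3/2}N^{-1/2})$. Three equal indices
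contribute $O(M^2/N)$. Since $\sum r_i=N^{-1}\sum_{ij}K_\circ(x_i,x_j)$, we
conclude that $\Lambda(W)=N^{-1}\sum_{ij}G(x_i,x_j)+O_1(M\delta^{1/2})$. On the
diagonal we use $G=K_\circ-K_\circ G$ and replace the empirical mean of
$(K_\circ G)(x,x)$ by its expectation, at a cost $O_1(MN^{-1/2})$. The result is
\begin{equation}
\Lambda(W)=\frac1N\sum_{i\ne j}G(x_i,x_j)+\tr W-1
-\sum_r\frac{\lambda_r^2}{1+\lambda_r}+O_1(M\delta^{1/2}). \label{Lam}
\end{equation}

It remains to evaluate the traces in (\ref{mid}), for which we restore the
ordered labels. The matrix $W''_{ij}=e^{-b_i-b_j}W'_{ij}$ has $(W'')^*=A$. It
satisfies $W''\le W$ entrywise and $\Lambda(W'')\ge\Lambda(W)-4\sum b_i$. By
(\ref{kl}), (\ref{b}) and (\ref{gap}), $\E\|A-W''\|_2^2\le CML\delta$. Moreover
$\|W-W''\|_2^2\le C\delta\sum_{i:b_i>0}w_i$, and $w_i\le2+r_i^2$. Hence
\begin{equation}
\E\|A-W\|_2^2\le CML\delta. \label{AW}
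\end{equation}

For the term $k=1$, let $F$ average over cells of scale $\delta^{-1/2}$. By
regularity, $\tr A-\tr(AF)$ and $\tr W'-\tr(W'F)$ are
$O(ML^2\delta^{1/(2d)})$. Since $|W'_{ij}-W_{ij}|\le C\delta(b_i+b_j)$, we may
replace $W'$ by $W$ here at a cost $O_1(M\delta)$. By (\ref{AW}),
$\tr((A-W)F)=O_1(ML\delta^{1/4})$. Together these give
\begin{equation}
\tr A=\tr W+O_1(ML^2\delta^{1/(4d)}). \label{k1}
\end{equation}

For $k\ge2$, average $K(\Gamma(t),\Gamma(t'))$ over the squares of an
$m\times m$ grid, obtaining a step kernel $\bar K$. The matrix $\bar K_{ab}/m$
is $(CM/m,1/d)$-regular. Lemma 1, in the limit $m\to\infty$, shows that
\begin{equation}
\sum_r|\lambda_r|^k\le CMk^{-1/2},\qquad k\ge2. \label{pop}
\end{equation}
Now take $m=\lceil M\delta^{-1/2}\rceil$. Then $\bar K$ and $K$ agree within a
factor $1+O(\delta^{1/(2d)})$. If $\bar W$ is the sample matrix of $\bar K$, it
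follows that $\|K-\bar K\|_2^2+\E\|W-\bar W\|_2^2\le CM\delta^{1/d}$. Let $N_a$
be the number of $t_i$ in the $a$th interval. The nonzero eigenvalues of
$\bar W$ are those of the matrix $\bar K_{ab}\sqrt{N_aN_b}/N$. Because
$\E(m\sqrt{N_aN_b}/N-1)^2\le2m/N$, the mean squared Hilbert--Schmidt distance of
this matrix from $\bar K_{ab}/m$ is at most $CM\delta^{1/2}$.

As in \cite{kg}, we use the Hoffman--Wielandt inequality: the $\ell^2$ matching
distance between the spectra of two self-adjoint Hilbert--Schmidt operators,
padded with zeros, is at most the Hilbert--Schmidt norm of their difference.
With (\ref{AW}), the spectra of $A$ and $K$ are at mean squared distance at most
$CM\delta^{1/(2d)}$. For $\mu,\lambda\in[-1,1]$ and $k\ge2$ we have
$|\mu^k-\lambda^k|\le k|\mu-\lambda|(|\mu|+|\lambda|)$. By Cauchy--Schwarz,
$\tr A^k-1=\sum_r\lambda_r^k+O_1(kML\delta^{1/(4d)})$. We use this for
$k\le\delta^{-1/(6d)}$, and (\ref{tr}) and (\ref{pop}) for larger $k$, to get
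\begin{equation}
\sum_{k\ge3\ {\rm odd}}\frac{\tr A^k-1}k
=\sum_r(\artanh\lambda_r-\lambda_r)+O_1(ML\delta^{1/(12d)}). \label{k3}
\end{equation}
Insert (\ref{Lam}), (\ref{k1}) and (\ref{k3}) in (\ref{mid}). The terms
$\tr W-1$ cancel, and the spectral sums combine to $-\Omega(\beta)$. This is
(\ref{main}). Its last assertion follows because $G$ is centered, and the proof
of Theorem 1 is complete.

At fixed temperature, Theorem 1 gives
$\E\ln Z_N=N\phi-\Omega+O(N^{-\kappa})$ for every symmetric Lipschitz cost,
including that of the maximal TSP. For the Euclidean TSP the correction can also
be evaluated at low temperature. Let $a_d=\int_{\mathbb R^d}e^{-|x|}dx$. The
Fourier transform of $e^{-|x|}/a_d$ is
$\lambda(\xi)=(1+|\xi|^2)^{-(d+1)/2}$. It is positive, so the kernel is positive
semidefinite for every $\beta$. Define
\begin{equation}
c_d=\int_{\mathbb R^d}\frac{d\xi}{(2\pi)^d}
\Big(\artanh\lambda(\xi)-\frac{\lambda(\xi)}{1+\lambda(\xi)}\Big)>0 .
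\end{equation}

\begin{stmt}{Corollary}
Let $V=|x-y|$, and let $p$ be a fixed density bounded above and away from zero.
If $\beta\to\infty$ and $\beta^d/N\to0$, then
\begin{equation}
\E\ln Z_N=N\phi(\beta)-(c_d+o(1))\beta^d .
\end{equation}
If $\beta=bN^{1/d}$ with $b>0$ fixed and sufficiently small, then every limit
point of $N^{-1}\E\ln Z_N-\phi(\beta)$ equals $-c_db^d(1+O(b^{d\kappa}))$ and is
strictly negative.
\end{stmt}

\begin{pf}{Proof}
By Theorem 1 it suffices to show that $\Omega(\beta)/\beta^d\to c_d$. Let
\[
K^0(x,y)=\frac{\beta^de^{-\beta|x-y|}}{a_d\sqrt{p(x)p(y)}},\qquad
w(x)=\int K^0(x,y)p(y)\,dy .
\]
The function $w$ lies between positive constants, and it tends to $1$ in $L^1$
because $\beta^de^{-\beta|x|}/a_d$ is an approximate identity. The kernel $K$ is
the doubly stochastic scaling of $K^0$. The derivations of (\ref{kl}) and of
(\ref{dual}), with $z=1$, hold with integrals against $p$ in place of sums. They
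give
\[
\|K-K^0\|_2^2\le C\beta^d\int(w-1-\ln w)\,p=o(\beta^d).
\]
Multiplication by $\sqrt p$ turns $K^0$ into convolution with
$\beta^de^{-\beta|x|}/a_d$, restricted to the cube. So $K$ and $K^0$ are
contractions of squared Hilbert--Schmidt norm $O(\beta^d)$, and
$\tr K^k=\tr(K^0)^k+o(\beta^d)$ for each $k\ge2$. Rescale the differences of the
variables by $\beta$ in the integral for $\tr(K^0)^k$. Dominated convergence
gives
\[
\beta^{-d}\sum_r\lambda_r^k\to\int\lambda(\xi)^k\frac{d\xi}{(2\pi)^d},\qquad k\ge2.
\]
The summand of $\Omega$ is
$\sum_{k\ge3\ {\rm odd}}\lambda^k/k+\lambda^2/(1+\lambda)$. The series passes to
the limit by (\ref{pop}). For the last term, approximate $1/(1+\lambda)$
uniformly on $[0,1]$ by polynomials.
\end{pf}

The constant $c_d$ does not depend on the density of the cities. In one
dimension the two terms of the integral are $1/\sqrt2$ and $1/(2\sqrt2)$. In two
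dimensions $\int\lambda^kd\xi/(2\pi)^2=1/[2\pi(3k-2)]$, and the series in $k$
can be summed. We find
\begin{equation}
c_1=\frac1{2\sqrt2},\qquad
c_2=\frac{9\ln3-8\ln2}{48\pi}+\frac{\sqrt3}{144}\approx0.0408 .
\end{equation}

In summary, for the Euclidean TSP with a density bounded above and below, the
free energy of \cite{dlm} remains correct as long as $\beta^d/N\to0$, and its
leading correction per site at low temperature is $-c_d\beta^d/N$. This bears on
the question, raised in \cite{dlm}, of a transition for $d>2$ like that of
directed polymers. The normalized partition function
$\hat Z_N=Z_N/\prod_is(x_i)^2$ has mean $\tr K^N$, so
$N^{-1}\ln\E\hat Z_N\to0$ at $\beta=bN^{1/d}$ by (\ref{pop}). By the Corollary,
$N^{-1}\E\ln\hat Z_N$ stays below a negative constant when $b$ is small. On this
scale there is thus no high temperature phase in which the quenched and annealed
values agree, in any dimension. Our estimates do not reach large $b$, where a
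transition of another kind is not excluded. For growing $\beta$ and a kernel
that is not positive semidefinite we have proved only part (a) of Theorem 1, and
the exponent $\kappa$ has not been optimized.

\end{document}
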